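\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Short proofs of upper tail estimates for integrated Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Gao and Yang on upper tails of $m$-times integrated Brownian motions. For the uniform norm and $m\geq1$, the sharp asymptotics come from the vanishing of the derivative at an interior maximum. For the $L^2$ norm with $m\geq1$, and for the $L^p$ norm of Brownian motion with $0<p<\infty$, they come from conditioning on all Gaussian coordinates but one. The bound on the upper tail of a Gaussian norm in terms of its small ball probabilities is deduced from a known inequality for even Lipschitz functions, whose short proof is included. No metric entropy is used.
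\end{abstract}

\noindent\textit{Keywords and phrases}: Integrated Brownian motion, upper tail probability, small ball probability, time reversal

\noindent\textit{AMS 2010 subject classifications}: 60F10, 60G15

\section{Introduction}
Let $W$ be a standard Brownian motion. For an integer $m\geq0$, its $m$-fold integral is
\begin{equation}\label{def}
X_m(t)=\frac1{m!}\int_0^t(t-s)^m\,dW(s),\qquad 0\leq t\leq1,
\end{equation}
so that $X_0=W$ and $X_m'=X_{m-1}$ for $m\geq1$. Write $K_m$ for the covariance function of $X_m$, $A_m$ for the integral operator with kernel $K_m$, and $\lambda_1^m\geq\lambda_2^m\geq\cdots$ for its eigenvalues. The $L^p[0,1]$ norm is denoted by $\|\cdot\|_p$, a notation we keep for $p<1$. Small balls for $X_m$ were studied in \cite{CL} and \cite{GHT}, and upper tails by Gao and Yang \cite{GY}. We reprove the three theorems of \cite{GY}, beginning with the sharp asymptotics.

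\begin{theorem}\label{th:precise}
The following hold as $r\to\infty$.

(I). For $m=0$,
\begin{equation}\label{sup0}
\P\{\|W\|_\infty>r\}\sim\frac{4}{\sqrt{2\pi}}\,r^{-1}e^{-r^2/2},
\end{equation}
and for $m\geq1$,
\begin{equation}\label{supm}
\P\{\|X_m\|_\infty>r\}\sim\frac{2}{m!\sqrt{2\pi(2m+1)}}\,r^{-1}\exp\left\{-\frac{(m!)^2(2m+1)r^2}{2}\right\}.
\end{equation}

(II). For $m=0$ and $0<p<\infty$,
\begin{equation}\label{Lp0}
\P\{\|W\|_p>r\}\sim2\sigma_p\pi^{-3/4}\left(\frac{\Gamma(\frac12+\frac1p)}{\Gamma(1+\frac1p)}\right)^{1/2}r^{-1}\exp\left\{-\frac{r^2}{2\sigma_p^2}\right\},
\end{equation}
where $\sigma_p=\left(\frac2{p\pi}\right)^{1/2}\left(1+\frac p2\right)^{(p-2)/(2p)}\Gamma(\frac12+\frac1p)/\Gamma(1+\frac1p)$. For $m\geq1$ and $p=2$,
\begin{equation}\label{L2m}
\P\{\|X_m\|_2>r\}\sim\sqrt{\frac{2\lambda_1^m}{\pi}}\prod_{n\geq2}\left(1-\frac{\lambda_n^m}{\lambda_1^m}\right)^{-1/2}r^{-1}\exp\left\{-\frac{r^2}{2\lambda_1^m}\right\}.
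\end{equation}
\end{theorem}

In \cite{GY}, (\ref{supm}) is obtained by checking Talagrand's criterion \cite{Tal}, and (\ref{L2m}) from Zolotarev's theorem \cite{Zol}. The case $m=0$ is quoted from the literature; in particular (\ref{Lp0}) is a theorem of Fatalov \cite{Fat}, proved by the Laplace method in Banach spaces. We use none of these results.

For (\ref{supm}), we note that subtracting a multiple of $X_m'$ from $X_m$ leaves the values at interior extrema unchanged, and can divide the variance by $4m^2$. This idea is familiar from the Rice and Euler characteristic methods (cf.\ \cite{TTA}), but here no counting formula is needed. Both formulas in (II) follow from one application of dominated convergence (Lemma \ref{lem}), which extends the classical convolution argument for weighted sums of squares. The extremal function and the eigenvalue problem behind (\ref{Lp0}) go back to Schmidt \cite{Sch} and Fatalov \cite{Fat}. We solve the latter by observing that the relevant operator is triangular on polynomials.

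Besides the reflection principle and the Karhunen--Lo\`eve expansion, the proof uses only the following textbook facts (see \cite{Bog}, \cite{LT}). Let $X$ be a centered Gaussian random variable in a Banach space $(E,\|\cdot\|)$. As usual its law is taken to be Radon, so we may assume $E$ separable. Its weak variance is $\sigma^2=\sup_{\|g\|_*\leq1}\E g(X)^2$, where $\|\cdot\|_*$ is the dual norm. Borell's inequality states that
\begin{equation}\label{Borell}
\P\{\|X\|>r\}\leq\exp\left\{-\frac{(r-\E\|X\|)^2}{2\sigma^2}\right\},\qquad r>\E\|X\|.
\end{equation}
Moreover, the Cameron--Martin unit ball of $X$ is compact, $\sigma$ is the maximum of the norm on it, and a bounded linear map $L$ sends it onto the corresponding ball of $LX$.

The second theorem improves the lower order term in (\ref{Borell}) for the $L^p$ norm of $X_m$. Let $\|A_m\|_p$ be the norm of $A_m:L^q[0,1]\to L^p[0,1]$, where $1/p+1/q=1$.

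\begin{theorem}\label{th:upper}
For $m\geq1$ and $1\leq p<\infty$, there are constants $c_1,c_2$, depending on $m$ and $p$, such that for all $r>0$,
$$\P\{\|X_m\|_p>r\}\leq c_1\exp\left\{-\frac{r^2}{2\|A_m\|_p}+c_2r^{\frac2{2m+3}}\right\}.$$
\end{theorem}

As observed in \cite{GY}, this follows from the small ball estimate of Chen and Li \cite{CL} and a general relation between small balls and upper tails. That relation is the third theorem, which we prove with explicit constants.

\begin{theorem}\label{th:connection}
Let $X$ be a centered Gaussian random variable in a Banach space, with weak variance $\sigma^2>0$. For all $r>\varepsilon>0$,
\begin{equation}\label{product}
\P\{\|X\|>r\}\,\P\{\|X\|\leq\varepsilon\}\leq\exp\left\{-\frac{(r-\varepsilon)^2}{2\sigma^2}\right\}.
\end{equation}
Suppose further that $\P\{\|X\|\leq\varepsilon\}\geq\exp\{-c_0\varepsilon^{-\alpha}|\log\varepsilon|^\beta\}$ for all small $\varepsilon$, where $c_0,\alpha>0$ and $\beta\in\R$. Then for every $c_2>\sigma^{-2}+c_0(1+\alpha)^{-\beta}$ and all large $r$,
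\begin{equation}\label{connection}
\P\{\|X\|>r\}\leq\exp\left\{-\frac{r^2}{2\sigma^2}+c_2r^{\frac\alpha{\alpha+1}}(\log r)^{\frac\beta{\alpha+1}}\right\}.
\end{equation}
\end{theorem}

The statement in \cite{GY} gives no range for $r$ and lists only $c_0,\alpha,\sigma$ as parameters of the constants. Some restriction to large $r$, depending on $X$, is necessary: a standard normal vector in Euclidean $\R^n$ satisfies the hypothesis with $\sigma=1$ for every $n$, while its norm is of order $\sqrt n$. For $\beta\geq0$ one can take $c_2=\sigma^{-2}+2c_0$. For $\beta<0$ our constant involves $\beta$. So does the one produced by the proof in \cite{GY}, which also evaluates a power of $|\log\varepsilon|$ at a power of $r$.

That proof combines the Kuelbs--Li theorem, duality of metric entropy, Dudley's bound and Borell's inequality. Our observation is that (\ref{connection}) is simply (\ref{product}) for one value of $\varepsilon$. Inequality (\ref{product}) itself is not new. In finite dimensions it follows from Ball's functional Santal\'o inequality, in the form of the symmetric property $(\tau)$ of \cite{AKM} and \cite{Leh08}; see also \cite[Theorem 4.1]{Fathi}. We prove the case we need from It\^o's formula, using Borell's drift method \cite{Bor} and the time reversal of Courtade, Fathi and Mikulincer \cite{CFM}. Lehec \cite{Leh25} has proved the functional Santal\'o inequality along these lines, and we claim no novelty for this step. That inequality also enters Mourtada's recent study \cite{Mou} of small ball probabilities and the Wills functional.

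\section{Proofs}
Throughout, $Z,Z_1,Z_2,\ldots$ are independent standard normal variables and $\Psi(R)=\P\{|Z|>R\}$. We recall that
\begin{equation}\label{Mills}
\Psi(R)\leq\min\{1,R^{-1}\}e^{-R^2/2},\qquad\Psi(R)\sim\sqrt{2/\pi}\,R^{-1}e^{-R^2/2}\quad\text{as }R\to\infty.
\end{equation}

\subsection{Proof of Theorem \ref{th:precise}}
\begin{proof}[Proof of (I)]
By the reflection principle, $W$ reaches each of the levels $\pm r$ before time $1$ with probability $\Psi(r)$, and reaches both with probability at most $2\Psi(3r)$. This gives (\ref{sup0}).

Let $m\geq1$, and put $b^2=\E X_m(1)^2=1/((m!)^2(2m+1))$ and
$$V(t)=X_m(t)-\frac{2m-1}{2m^2}\,t\,X_m'(t).$$
By (\ref{def}), $\E X_m(t)X_m'(t)=t^{2m}/(2(m!)^2)$ and $\E X_m'(t)^2=m^2t^{2m-1}/((m!)^2(2m-1))$. Hence
$$\E V(t)^2=\frac{t^{2m+1}}{(m!)^2}\left(\frac1{2m+1}-\frac{2m-1}{4m^2}\right)\leq\frac{b^2}{4m^2}.$$
If $\|X_m\|_\infty>r\geq|X_m(1)|$, then $|X_m|$ attains its maximum at some $t\in(0,1)$. There $X_m'(t)=0$, so $|V(t)|>r$. By (\ref{Borell}), for large $r$,
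$$0\leq\P\{\|X_m\|_\infty>r\}-\Psi(r/b)\leq\P\{\|V\|_\infty>r\}\leq\exp\left\{-\frac{2m^2(r-\E\|V\|_\infty)^2}{b^2}\right\}.$$
The right side is $o(\Psi(r/b))$, and (\ref{supm}) follows.
\end{proof}

For (II) we condition on everything except one normal variable.

\begin{lemma}\label{lem}
Let $Y$ be a random element independent of $Z$. Let $F$, $q$ and $Q\geq0$ be real measurable functions such that, for almost every value $y$ of $Y$,
$$F(z,y)\leq z^2+Q(y)\quad\text{for all }z\in\R,\qquad\lim_{|z|\to\infty}\left(F(z,y)-z^2\right)=q(y).$$
If $\E e^{\theta Q(Y)}<\infty$ for some $\theta>1/2$, then, as $R\to\infty$,
$$\P\{F(Z,Y)>R^2\}\sim\Psi(R)\,\E e^{q(Y)/2}.$$
\end{lemma}
\begin{proof}
Fix $y$ and $\delta>0$. Since $F>R^2$ forces $z^2>R^2-Q$, for large $R$ we have
$$\{z:z^2>R^2-q+\delta\}\subset\{z:F>R^2\}\subset\{z:z^2>R^2-q-\delta\}.$$
So $\P\{F(Z,y)>R^2\}/\Psi(R)\to e^{q(y)/2}$ by (\ref{Mills}). Treating $Q\leq R^2/2$ and $Q>R^2/2$ separately, we also get from (\ref{Mills}) that
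$$\P\{F(Z,y)>R^2\}\leq\P\{Z^2>R^2-Q\}\leq\sqrt2\,R^{-1}(1+\sqrt Q)\,e^{-(R^2-Q)/2}.$$
For $R\geq1$ the ratio is thus dominated by a constant times $e^{\theta Q(y)}$.
\end{proof}

\begin{proof}[Proof of (\ref{L2m})]
The eigenvalue $\lambda_1^m$ is simple, by the usual Perron argument. Indeed, $K_m>0$ on $(0,1]^2$, so $\langle A_m|f|,|f|\rangle>\langle A_mf,f\rangle$ if $f$ changes sign. Thus a top eigenfunction $f$ has one sign, and $f=A_mf/\lambda_1^m$ has no zero in $(0,1]$. Two such functions cannot be orthogonal.

The Karhunen--Lo\`eve expansion shows that $\|X_m\|_2^2/\lambda_1^m$ has the law of $Z^2+Y$, where $Y=\sum_{n\geq2}(\lambda_n^m/\lambda_1^m)Z_n^2$. As $\sum_n\lambda_n^m<\infty$,
$$\E e^{\theta Y}=\prod_{n\geq2}(1-2\theta\lambda_n^m/\lambda_1^m)^{-1/2}<\infty\qquad\text{for }\theta<\lambda_1^m/(2\lambda_2^m).$$
Apply Lemma \ref{lem} with $F(z,y)=z^2+y$ and $q(y)=Q(y)=y$.
\end{proof}

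\begin{proof}[Proof of (\ref{Lp0})]
We choose a weight for which the top Karhunen--Lo\`eve coordinate of $W$ is the extremal direction of the $L^p$ norm, and then apply Lemma \ref{lem} again.

\medskip\noindent\textit{Step 1: the weight.} Put
$$I=\int_0^1\frac{dx}{\sqrt{1-x^p}}=\frac{\sqrt\pi\,\Gamma(1+\frac1p)}{\Gamma(\frac12+\frac1p)},$$
and define $w:[0,1]\to[0,1]$ by $\int_0^{w(t)}(1-x^p)^{-1/2}dx=It$. Then
\begin{equation}\label{ode}
(w')^2=I^2(1-w^p),\qquad w''=-\tfrac p2I^2w^{p-1},\qquad w(0)=w'(1)=0,
\end{equation}
and $t\leq w(t)\leq It$ by concavity. The two equations give
$$\|w'\|_2^2=I^2(1-\|w\|_p^p)\qquad\text{and}\qquad\|w'\|_2^2=-\int_0^1ww''=\tfrac p2I^2\|w\|_p^p.$$
Hence $\|w\|_p^p=2/(p+2)$ and $\|w'\|_2^2=pI^2/(p+2)$. So $h=w/\|w'\|_2$ satisfies $\|h'\|_2=1$ and $\|h\|_p=\sigma_p$, and
$$d\mu=-hh''\,dt=\sigma_p^{-p}h^p\,dt$$
is a probability measure. Writing $|\cdot|_p$ for the $L^p(\mu)$ norm, we have $\|x\|_p=\sigma_p|x/h|_p$.

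\medskip\noindent\textit{Step 2: the expansion.} Since $\int_0^1th^{p-2}dt<\infty$, the process $W/h$ is a Gaussian element of $L^2(\mu)$. Its covariance operator is
$$Tu(t)=-\frac1{h(t)}\int_0^1\min\{t,\tau\}h''(\tau)u(\tau)\,d\tau.$$
Let $s=w^p$ and $\varphi=hs^n$, where $n\geq0$. As $\varphi(0)=\varphi'(1)=0$ and $\varphi''$ is integrable, $\varphi(t)=-\int_0^1\min\{t,\tau\}\varphi''(\tau)d\tau$. In other words, $T(\varphi''/h'')=s^n$. Differentiating $w^{pn+1}$ twice and using (\ref{ode}), we find
$$\varphi''/h''=\kappa_ns^n-2n(pn+1)s^{n-1},\qquad\kappa_n=(2n+1)(pn+1).$$
By induction, $Ts^n-s^n/\kappa_n$ is a polynomial in $s$ of degree less than $n$. Since $T$ is self-adjoint, the $\mu$-orthonormal polynomials $P_n(s)$ are eigenfunctions with eigenvalues $1/\kappa_n$. They are complete by the Weierstrass theorem, and $P_0=\kappa_0=1$. We may therefore write
$$W/h=Z+U,\qquad U=\sum_{n\geq1}\kappa_n^{-1/2}Z_nP_n(s),\qquad\|W\|_p=\sigma_p|Z+U|_p.$$
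Here $U$ takes values in $E_0=\{u\in L^{\bar p}(\mu):\int u\,d\mu=0\}$, where $\bar p=\max\{p,2\}$.

\medskip\noindent\textit{Step 3: the limit.} Take $F(z,u)=|z+u|_p^2$ and $Y=U$ in Lemma \ref{lem}. The function $\rho(x)=|1+x|^p-1-px$ satisfies $|\rho(x)|\leq C(x^2+|x|^{\bar p})$ on $\R$, and $\rho(x)/x^2\to p(p-1)/2$ as $x\to0$. For $u\in E_0$, dominated convergence gives, as $|z|\to\infty$,
\begin{equation}\label{taylor}
F(z,u)=z^2\left(1+\int\rho(u/z)\,d\mu\right)^{2/p}=z^2+(p-1)|u|_2^2+o(1).
\end{equation}
Thus $q(u)=(p-1)|u|_2^2$. By Euler's product for the Gamma function,
$$\left(\E e^{q(U)/2}\right)^{-2}=\prod_{n\geq1}\left(1-\frac{p-1}{\kappa_n}\right)=\prod_{n\geq1}\frac{(n+1)(n+\frac1p-\frac12)}{(n+\frac12)(n+\frac1p)}=\frac{\Gamma(\frac32)\Gamma(1+\frac1p)}{\Gamma(\frac12+\frac1p)}=\frac I2.$$
Once a suitable $Q$ is found, the lemma yields $\P\{\|W\|_p>r\}\sim\sqrt{2/I}\,\Psi(r/\sigma_p)$, which is (\ref{Lp0}).

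\medskip\noindent\textit{Step 4: the domination.} If $p\leq2$, then $F(z,u)\leq|z+u|_2^2=z^2+|u|_2^2$. So $Q(u)=|u|_2^2$ works, because $\kappa_1=3(p+1)>1$.

Let $p>2$. We first check Schmidt's inequality: if $x(0)=0$ and $x'\in L^2$, then
\begin{equation}\label{schmidt}
\|x\|_p<\sigma_p\|x'\|_2\quad\text{unless $x$ is a multiple of $h$.}
\end{equation}
The set $\mathcal K=\{x:x(0)=0,\ \|x'\|_2\leq1\}$ is compact in $C[0,1]$. Let $x$ maximize $\|x\|_p$ on it. Comparison with $t\mapsto\int_0^t|x'|$ shows that $x$ is monotone, say nondecreasing. The Lagrange condition reads $x'(t)=c\int_t^1x^{p-1}$ with $c>0$. Hence $x'>0$ on $[0,1)$ and $(x')^2=\frac{2c}p(x(1)^p-x^p)$. Separating variables gives $x/x(1)=w$, which proves (\ref{schmidt}).

Now define $Q(u)=\sup_z(F(z,u)-z^2)$ on $E_0$. This function is convex, with $Q(au)=a^2Q(u)$ and $Q(u)\geq|u|_p^2$. If $|u|_p=1$, then $F(z,u)\leq4$ for $|z|\leq1$, and $F(z,u)\leq z^2+2C$ for $|z|\geq1$ by the first equality in (\ref{taylor}). So $\sqrt Q$ is an equivalent norm on $E_0$. By (\ref{Borell}), it suffices to show that the weak variance of $U$ for this norm is less than $1$. By compactness, this means that $Q(u)<1$ for each nonzero $u$ in the Cameron--Martin unit ball of $U$.

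The variable $U$ is the image of $W$ under the bounded map $x\mapsto x/h-\int(x/h)d\mu$, and $\int(x/h)d\mu=\int_0^1x'h'$ for $x\in\mathcal K$. Hence such a $u$ equals $x/h$ with $0\neq x\in\mathcal K$ and $\int_0^1x'h'=0$. For every $z$, (\ref{schmidt}) gives
$$F(z,u)-z^2=\sigma_p^{-2}\|zh+x\|_p^2-z^2<\|x'\|_2^2\leq1.$$
The left side is continuous in $z$, and tends to $(p-1)|u|_2^2$ as $|z|\to\infty$. This limit is at most $(p-1)/\kappa_1<1$, since $U$ has weak variance $1/\kappa_1$ in $L^2(\mu)$. Therefore $Q(u)<1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
We apply Theorem \ref{th:connection}, proved independently below, in $L^p[0,1]$. The form $(f,g)\mapsto\langle A_mf,g\rangle$ is symmetric and nonnegative, so the Cauchy--Schwarz inequality gives $\|A_m\|_p=\sup_{\|g\|_q\leq1}\langle A_mg,g\rangle=\sigma^2$. Chen and Li \cite{CL} proved that $\varepsilon^{2/(2m+1)}\log\P\{\|X_m\|_\infty\leq\varepsilon\}$ has a finite limit as $\varepsilon\to0^+$. Since $\|X_m\|_p\leq\|X_m\|_\infty$, the small ball hypothesis holds with $\alpha=2/(2m+1)$ and $\beta=0$. Then $\alpha/(\alpha+1)=2/(2m+3)$, and (\ref{connection}) is the required bound for large $r$. The remaining $r$ are covered by the choice of $c_1$. \qed

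\subsection{Proof of Theorem \ref{th:connection}}
\begin{proposition}[cf.\ \cite{Leh08}, \cite{Leh25}]\label{prop}
If $f:\R^n\to\R$ is even and $L$-Lipschitz, and $G$ is a standard normal vector, then
$$\E e^{f(G)}\,\E e^{-f(G)}\leq e^{L^2/2}.$$
\end{proposition}
\begin{proof}
After convolution with an even mollifier, we may assume that $f$ is smooth with bounded derivatives. Let $B$ be a Brownian motion in $\R^n$, and put $H(t,x)=\log\E e^{f(x+B_{1-t})}$. Then $H$ is even in $x$, its first and second $x$-derivatives are bounded, and $\partial_tH+\frac12\Delta H+\frac12|\nabla H|^2=0$. Let $\xi$ be the unique solution of
$$\xi_t=B_t+\int_0^tu_\tau\,d\tau,\qquad u_t=\nabla H(t,\xi_t).$$
The drift $u_t$ is a bounded function of $(B_\tau)_{\tau\leq t}$. By uniqueness it changes sign with $B$, so $\E u_t=0$. It\^o's formula gives $dH(t,\xi_t)=u_t\cdot dB_t+\frac12|u_t|^2dt$, whence
$$\log\E e^{f(G)}=\E f\left(B_1+\int_0^1u_t\,dt\right)-\frac12\E\int_0^1|u_t|^2dt.$$
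Repeat this for $-f$ and the Brownian motion $t\mapsto B_1-B_{1-t}$, which has the same endpoint $B_1$. Denoting the new drift at time $1-t$ by $v_t$, we get
$$\log\E e^{-f(G)}=-\E f\left(B_1+\int_0^1v_t\,dt\right)-\frac12\E\int_0^1|v_t|^2dt.$$
Now $v_t$ depends only on the increments of $B$ on $[t,1]$, so it is independent of the centered vector $u_t$. Consequently
$$D^2:=\E\int_0^1|u_t-v_t|^2dt=\E\int_0^1\left(|u_t|^2+|v_t|^2\right)dt.$$
Adding the two identities and using the Lipschitz condition, we obtain
\[\log\E e^{f(G)}+\log\E e^{-f(G)}\leq LD-D^2/2\leq L^2/2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:connection}]
By separability, $\|X\|=\sup_k|g_k(X)|$ for a sequence $(g_k)$ in the dual unit ball. For each $n$, the variable $\max_{k\leq n}|g_k(X)|$ has the law of $\max_{k\leq n}|\langle a_k,G\rangle|$ for some vectors $a_k\in\R^n$ of length at most $\sigma$. This is an even $\sigma$-Lipschitz function of $G$. Applying Proposition \ref{prop} and letting $n\to\infty$ gives $\E e^{t\|X\|}\,\E e^{-t\|X\|}\leq e^{t^2\sigma^2/2}$ for $t>0$. By Markov's inequality for each factor,
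$$\P\{\|X\|>r\}\,\P\{\|X\|\leq\varepsilon\}\leq e^{-t(r-\varepsilon)+t^2\sigma^2/2},$$
and the choice $t=(r-\varepsilon)/\sigma^2$ proves (\ref{product}).

Under the small ball hypothesis it follows that, for small $\varepsilon<r$,
$$\log\P\{\|X\|>r\}\leq-\frac{r^2}{2\sigma^2}+\frac{r\varepsilon}{\sigma^2}+c_0\varepsilon^{-\alpha}|\log\varepsilon|^\beta.$$
Take $\varepsilon=r^{-1/(\alpha+1)}(\log r)^{\beta/(\alpha+1)}$, which tends to $0$ as $r\to\infty$. Then
$$r\varepsilon=r^{\frac\alpha{\alpha+1}}(\log r)^{\frac\beta{\alpha+1}}\qquad\text{and}\qquad\varepsilon^{-\alpha}|\log\varepsilon|^\beta\sim(1+\alpha)^{-\beta}r\varepsilon,$$
and (\ref{connection}) follows.
\end{proof}

\end{document}
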